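# Low-Rank Covariance and Log-Covariance Differences Force a Common Reducing Subspace up to a Low-Rank Rotation

Claude

*Autonomous unpublished manuscript*

SUMMARY: Under the common reducing subspace model, two networks differ by a matrix of low rank whether they are encoded by the covariance, the precision, or any other function of the covariance. We ask which other pairs of networks have this property. Suppose that two positive definite matrices differ by rank $r$ and that their logarithms differ by rank $s$. We prove that, after one of them is conjugated by an orthogonal matrix moving only $t$ dimensions, they follow the common reducing subspace model with dimension $u$, where $t\leqslant\lfloor r/2\rfloor\lfloor s/2\rfloor$ and $u+2t\leqslant\lfloor(rs+r+s)/2\rfloor$. Neither bound can be lowered for any $r,s\geqslant1$. In particular, low rank on these two scales implies low rank on every scale, whatever the number of nodes. For spectra in a fixed compact interval of the positive axis, the conclusion is stable uniformly in the number of nodes, with a modulus that is not explicit. We also determine which matrix powers can replace the logarithm. The inverse cannot.

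KEY WORDS: Differential network; Envelope models; Low-rank update; Matrix logarithm; Real algebraic curve; Reducing subspace.

## 1. Introduction

This article concerns the question of when a change in a network is low-dimensional regardless of how the network is encoded. The motivation comes from the common reducing subspace model of Wang, Zhang and Li (2019). In that model the covariance matrices $\Delta_1,\ldots,\Delta_K$ of several groups are block diagonal in one orthonormal basis, and only one block, of size $u$, depends on the group. Those authors stress that the same structure then holds for the precision matrices. In fact it holds for $f(\Delta_1),\ldots,f(\Delta_K)$ with any function $f$. This is useful because covariances are also modeled through their logarithms (Chiu et al., 1996; Arsigny et al., 2007; Battey, 2017) and their powers (Dryden et al., 2009). It is natural to ask for a converse. Is the common reducing subspace model the only way for a difference to have low rank on every scale, and how many scales must be checked?

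We show that there is one further mechanism, a rotation of low rank, and that two scales suffice. Let $r$ and $s$ be the ranks of $\Delta_1-\Delta_2$ and $\log\Delta_1-\log\Delta_2$. First, every positive definite pair consists of a common reducing subspace of dimension $u$ and a rotation of rank $t$, with $u+2t\leqslant\lfloor(rs+r+s)/2\rfloor$. Hence the same number bounds the rank of $f(\Delta_1)-f(\Delta_2)$ for all $f$, and the number of eigenvalues that change. Second, this quadratic bound is attained for all $r,s\geqslant1$, and it has a sharp extension to $K$ groups. Third, for well-conditioned matrices, approximate rank conditions imply the approximate model, uniformly in the number of nodes. Finally, a nonzero power $\gamma$ can replace the logarithm unless $\gamma=a/b$ for integers with $|a|\leqslant s$ and $1\leqslant b\leqslant r$. In those exceptional cases, which include the precision matrix, every eigenvalue can change.

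Other low-dimensional models for several covariance matrices include those of Cook and Forzani (2008), Franks and Hoff (2019), Franks (2020) and Yoon et al. (2026). These papers postulate a subspace and then estimate it, whereas we derive the subspace from two ranks. In matrix analysis, Bernstein and Van Loan (2000) showed that a rank-one update changes a rational function of a matrix by rank at most the degree of the function. Beckermann et al. (2018, 2021) developed low-rank approximations to such changes for more general functions. The ranks in those results depend on the function, and in the approximate case on the accuracy. Wagner (1998) and Kazhdan and Polishchuk (2021) showed that a subspace which is uniformly almost invariant under a whole group is close to an invariant subspace. Here uniformity is a conclusion, and only two functions enter the hypothesis. To our knowledge, no bound on the rank of $f(\Delta_1)-f(\Delta_2)$ in terms of $r$ and $s$ alone was known.

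The closest work in method is Livšic's theory of commuting nonselfadjoint operators (Livšic et al., 1995; Vinnikov, 1998), which attaches an algebraic curve to two commuting operators with imaginary parts of finite rank. The discriminant of Section 3.1, and the Cayley–Hamilton step in its analysis, are adapted from that theory. The main new difficulty is that the discriminant can vanish identically, and we show that a rotation can then be removed. That argument uses Kronecker's minimal solutions of singular pencils (Gantmacher, 1959, Chapter XII). The extremal examples use a residue construction in the style of Mumford (1971). Our results concern the structure of the model, and we report no numerical study. All proofs are in the Supplementary Materials below.

## 2. Model

### 2.1 *Preparations*

All matrices are real. For a subspace $\mathcal S$, let $P_{\mathcal S}$ be the orthogonal projection onto it, and let $Q_{\mathcal S}=I-P_{\mathcal S}$. We write $\mathrm{span}(\cdot)$ for the column space, $\|\cdot\|$ for the spectral norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value, taken as zero if $j$ exceeds the size of the matrix. A function $f:(0,\infty)\to\mathbb R$ acts on a positive definite matrix through its eigenvalues. The envelope $\mathcal E_A(\mathcal C)$ is the smallest $A$-invariant subspace containing $\mathcal C$ (Cook et al., 2010). For integers $r,s\geqslant0$, put
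$$N(r,s)=rs+r+s,\qquad \nu(r,s)=\lfloor N(r,s)/2\rfloor,\qquad \tau(r,s)=\lfloor r/2\rfloor\lfloor s/2\rfloor .$$

### 2.2 *Rotated common reducing subspace model*

Let $\Delta_1,\ldots,\Delta_K\in\mathbb R^{p\times p}$ be positive definite. The model of Wang et al. (2019) is
$$\Delta_k=\Gamma\Omega_k\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T},\qquad k=1,\ldots,K, \tag{1}$$
where $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u$ columns. For $K=2$, the least possible $u$ is the dimension of the covariance envelope $\mathcal E=\mathcal E_{\Delta_1}\{\mathrm{span}(\Delta_1-\Delta_2)\}$.

A simple example shows that (1) does not cover all differences that have low rank on every scale. Let $p\geqslant2$, let $\Delta_1$ be diagonal with distinct entries, and let $v$ be a unit vector with no zero coordinate. Put $\Delta_2=(I-2vv^{\mathrm T})\Delta_1(I-2vv^{\mathrm T})$. Then $f(\Delta_1)-f(\Delta_2)$ has rank at most two for every $f$. However, $v\in\mathrm{span}(\Delta_1-\Delta_2)$, so $\mathcal E=\mathbb R^p$.

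We therefore consider the rotated model
$$\Delta_k=R_k\left(\Gamma\Omega_k\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T}\right)R_k^{\mathrm T},\qquad k=1,\ldots,K, \tag{2}$$
where each $R_k$ is orthogonal and $R_1=I$. We call $t_k=\mathrm{rank}(R_k-I)$ the rank of the rotation, and we allow determinant $-1$. Thus $R_k$ is a product of $t_k$ Householder reflections. For $K=2$ we write $t=t_2$.

PROPOSITION 1: Under (2), the $K$ matrices have at least $p-u$ eigenvalues in common, counted with multiplicity, and $\mathrm{rank}\{f(\Delta_1)-f(\Delta_k)\}\leqslant u+2t_k$ for every $f$.

### 2.3 *Connection with the covariance reducing model*

For two groups, the covariance reducing model of Cook and Forzani (2008) with dimension $r$ amounts to $\mathrm{rank}(\Delta_1-\Delta_2)\leqslant r$. Since
$$\Delta_2^{-1}-\Delta_1^{-1}=\Delta_1^{-1}(\Delta_1-\Delta_2)\Delta_2^{-1},$$
the precision difference always has the same rank as the covariance difference. The rank $r$ below may therefore be read from either one. Our main result describes what that model becomes when the log-covariance difference also has low rank.

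## 3. Construction

### 3.1 *The discriminant*

Write $A=\Delta_1$, $B=\Delta_2$, $\tilde A=\log A$ and $\tilde B=\log B$. Let
$$C=A-B,\qquad L=\tilde A-\tilde B,\qquad \mathcal G=\mathrm{span}(C)+\mathrm{span}(L),$$
and let $r$ and $s$ be the ranks of $C$ and $L$. For scalars $x$ and $z$, define
$$\begin{aligned}\Pi(x,z)&=(A-x)(\tilde B-z)-(\tilde A-z)(B-x)\\&=(\tilde A-z)C-(A-x)L\\&=C(\tilde B-z)-L(B-x).\end{aligned} \tag{3}$$
The three expressions agree because each matrix commutes with its logarithm. The second shows that $\Pi$ vanishes on $\mathcal G^\perp$, and the third that its range lies in $\mathcal G$. The *discriminant* of the pair is the polynomial
$$F(x,z)=\det\{\Pi(x,z)|_{\mathcal G}\},$$
with $F=1$ if $\mathcal G=\{0\}$. Since $\Pi(x,z)=\Pi(0,0)+xL-zC$, it has degree at most $s$ in $x$ and at most $r$ in $z$.

PROPOSITION 2: If $F\not\equiv0$, then $\dim\mathcal E\leqslant\nu(r,s)$.

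The reason is that the eigenvalues of both $A$ and $B$ on $\mathcal E$ are zeros of $F(\lambda,\log\lambda)$, and this function has few zeros. A determinant of order at most $r+s$ can thus certify the unrotated model (1).

### 3.2 *Removing the rotation*

PROPOSITION 3: If $F\equiv0$, then $r,s\geqslant2$, and there is an orthogonal $R$ such that
$$\mathrm{rank}(R-I)\leqslant\lfloor r/2\rfloor,\qquad \mathrm{rank}(A-RBR^{\mathrm T})\leqslant r,\qquad \mathrm{rank}(\tilde A-R\tilde BR^{\mathrm T})\leqslant s-2 .$$

The proof constructs $R$ by linear algebra. We may replace $B$ by $RBR^{\mathrm T}$ and repeat until the discriminant is nonzero, which takes at most $\lfloor s/2\rfloor$ steps. The envelope of the final pair then supplies $\Gamma$.

## 4. Theory

We begin with the converse of Proposition 1. No condition on eigenvalue gaps or multiplicities is needed.

THEOREM 1: *Let $\Delta_1,\ldots,\Delta_K$ be positive definite, and suppose that*
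$$\mathrm{rank}(\Delta_1-\Delta_k)\leqslant r_k,\qquad \mathrm{rank}(\log\Delta_1-\log\Delta_k)\leqslant s_k,\qquad k=2,\ldots,K. \tag{4}$$
*Then (2) holds with*
$$t_k\leqslant\tau(r_k,s_k),\qquad u+2\sum_{k=2}^Kt_k\leqslant\sum_{k=2}^K\nu(r_k,s_k). \tag{5}$$

For two groups we write $r=r_2$ and $s=s_2$. Combining Theorem 1 with Proposition 1 gives a statement that does not refer to the model.

COROLLARY 1: *Under (4) with $K=2$, the two matrices have at least $p-\nu(r,s)$ eigenvalues in common, and for every $f:(0,\infty)\to\mathbb R$,*
$$\mathrm{rank}\{f(\Delta_1)-f(\Delta_2)\}\leqslant\left\lfloor\frac{rs+r+s}{2}\right\rfloor .$$

Theorem 1 also links the model to elementwise sparsity. Suppose that the precision difference and the log-covariance difference each have at most $c$ nonzero entries on or above the diagonal. Both ranks are then at most $2c$, so (2) holds with $t\leqslant c^2$ and $u+2t\leqslant2c(c+1)$.

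We next show that both parts of (5) are optimal.

THEOREM 2: *(a) Let $r_k,s_k\geqslant1$ and $p=\sum_{k\geqslant2}\nu(r_k,s_k)$. There are positive definite $p\times p$ matrices satisfying (4) for which no eigenvalue is common to all $K$ groups. Every representation (2) of them has $u=p$.*

*(b) Let $K=2$, $r,s\geqslant2$ and $p\geqslant\tau(r,s)$. There is a positive definite pair satisfying (4) for which every representation (2) with $t<\tau(r,s)$ has $u>p-3\tau(r,s)$.*

Part (a) shows that Corollary 1 is sharp as well: take $f$ equal to one on the spectrum of $\Delta_1$ and zero on that of $\Delta_2$. For example, two differences of rank ten can change sixty eigenvalues, but not sixty-one. Part (b) shows that any smaller allowance for the rotation makes $u$ grow with $p$.

Exact rank conditions are an idealization, so we turn to stability. Define
$$T(\Delta_1,\Delta_2)=\max\{\sigma_{r+1}(\Delta_1-\Delta_2),\ \sigma_{s+1}(\log\Delta_1-\log\Delta_2)\}.$$
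Let $\mathcal M_{r,s}$ be the set of positive definite pairs that satisfy (2) and (5). The distance between two pairs is $\max_k\|\Delta_k-\Delta_k'\|$.

THEOREM 3: *For all $r,s\geqslant0$, $\kappa\geqslant1$ and $\epsilon>0$, there is a $\delta>0$, not depending on $p$, with the following property. If $\Delta_1$ and $\Delta_2$ have eigenvalues in $[\kappa^{-1},\kappa]$ and $T(\Delta_1,\Delta_2)\leqslant\delta$, then the pair lies within distance $\epsilon$ of $\mathcal M_{r,s}$.*

This gives a consistent diagnostic that requires no optimization over subspaces.

COROLLARY 2: *Fix $r,s,\kappa$ and $\epsilon$. For $k=1,2$, let $\overline D_k$ be the mean of $n_k$ independent Wishart matrices $W_p(\Delta_k/d,d)$, where $d$ is an integer and $\Delta_k$ has eigenvalues in $[\kappa^{-1},\kappa]$. Consider a sequence of such problems with $\rho=\{p/(d\min_kn_k)\}^{1/2}\to0$, and thresholds $\eta\to0$ with $\eta/\rho\to\infty$. Then $\Pr\{T(\overline D_1,\overline D_2)\leqslant\eta\}$ tends to one if (4) holds, and to zero if the distance from $(\Delta_1,\Delta_2)$ to $\mathcal M_{r,s}$ exceeds $\epsilon$.*

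The proof of Theorem 3 is by compactness and gives no value for $\delta$. Corollary 2 therefore gives neither a separation rate nor a finite-sample calibration.

Finally, we identify the powers that can play the role of the logarithm.

THEOREM 4: *Let $K=2$, $r,s\geqslant1$ and $\gamma\neq0$, and replace $\log\Delta_k$ by $\Delta_k^\gamma$ in (4) and in $T$. If $\gamma=a/b$ for integers with $|a|\leqslant s$ and $1\leqslant b\leqslant r$, then for every $p$ there is a positive definite pair that satisfies (4) and has no common eigenvalue. For every other $\gamma$, Theorems 1–3 hold for these $r$ and $s$.*

The precision matrix, $\gamma=-1$, is exceptional for all $r,s\geqslant1$. Agreement between the covariance and precision ranks thus says nothing about a common reducing subspace.

## SUPPLEMENTARY MATERIALS

### A1. Preliminaries and proof of Proposition 1

Let $\mathcal F_{r,s}$ be the space of real polynomials of degree at most $s$ in $x$ and at most $r$ in $z$. Its dimension is $N(r,s)+1$. For $G\in\mathcal F_{r,s}$, put $\psi_G(\lambda)=G(\lambda,\log\lambda)$.

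LEMMA 1: If $G\in\mathcal F_{r,s}$ is nonzero, then $\psi_G$ has at most $N(r,s)$ zeros in $(0,\infty)$, counted with multiplicity.

*Proof.* A sum $\sum_jP_j(y)e^{\alpha_jy}$, with distinct real $\alpha_j$ and nonzero real polynomials $P_j$, has at most $\sum_j(\deg P_j+1)-1$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75). Apply this with $y=\log\lambda$. ∎

For use in Theorem 3, we prove Propositions 2 and 3, and Theorem 1 with $K=2$, on an arbitrary real Hilbert space $\mathcal H$. Thus $A$ and $B$ are bounded self-adjoint operators with spectra in $(0,\infty)$, the operators $C$ and $L$ have finite rank, and envelopes are closed subspaces. We keep the transpose notation.

On $\mathcal H\oplus\mathcal H$, define the symmetric bilinear form
$$[(a,b),(a',b')]=a^{\mathrm T}a'-b^{\mathrm T}b' .$$
A subspace is *isotropic* if the form vanishes on it. The operators $M=A\oplus B$ and $\tilde M=\tilde A\oplus\tilde B$ commute and are symmetric for this form. For an orthogonal $R$, the subspace $\Lambda_R=\{(Rv,v):v\in\mathcal H\}$ is isotropic. We write $\Lambda=\Lambda_I$.

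LEMMA 2: (i) $\dim\{(\Lambda_R+M\Lambda_R)/\Lambda_R\}=\mathrm{rank}(A-RBR^{\mathrm T})$, and likewise for $\tilde M,\tilde A,\tilde B$.

(ii) If $\dim\mathcal W=q<\infty$, every isotropic subspace of $\mathcal W\oplus\mathcal W$ of dimension at least $q$ equals $\{(Rv,v):v\in\mathcal W\}$ for an orthogonal map $R$ of $\mathcal W$.

*Proof.* The map $(a,b)\mapsto a-Rb$ has kernel $\Lambda_R$ and sends $M(Rv,v)$ to $(AR-RB)v$. This gives (i). On an isotropic subspace $\|a\|=\|b\|$, so the projection onto the second summand is injective. By dimension it is onto, which gives (ii). ∎

*Proof of Proposition 1.* The eigenvalues of $\Omega_0$ are common to all groups. Put $S=f(R_k^{\mathrm T}\Delta_kR_k)$. Then $f(\Delta_1)-S$ has rank at most $u$, and
$$f(\Delta_k)-S=(R_k-I)SR_k^{\mathrm T}+S(R_k-I)^{\mathrm T}$$
has rank at most $2t_k$. ∎

### A2. Proof of Proposition 2

A subspace containing $\mathrm{span}(C)$ is $A$-invariant if and only if it is $B$-invariant. So $\mathcal E$ is also the $B$-envelope of $\mathrm{span}(C)$. On the invariant subspace $\mathcal E^\perp$ we have $A=B$, and hence $\tilde A=\tilde B$. Thus $\mathcal G\subseteq\mathcal E$, and we may assume that $\mathcal H=\mathcal E$.

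We first show that $\mathcal E$ is finite-dimensional. Let $e_1,\ldots,e_n$ be an orthonormal basis of $\mathcal G$, and put $\Pi_{ij}(x,z)=e_i^{\mathrm T}\Pi(x,z)e_j$. By (3), for every $j$,
$$\sum_i\Pi_{ij}(A,\tilde A)e_i=\{\Pi(0,0)+AL-\tilde AC\}e_j=0 .$$
The operators $\Pi_{ij}(A,\tilde A)$ commute, so multiplying by the adjugate gives $F(A,\tilde A)e_i=0$ for all $i$. Hence $\psi_F(A)=0$ on $\mathcal E$. By Lemma 1, $A$ has finite spectrum. Then $\mathcal E$ is spanned by the finitely many spectral projections of $\mathrm{span}(C)$, and its dimension is finite.

Fix $\lambda_0>0$. Let $\mathcal A=\ker(A-\lambda_0)$ and $\mathcal B=\ker(B-\lambda_0)$ have dimensions $\alpha$ and $\beta$. An eigenvector of $A$ or $B$ that is orthogonal to $\mathrm{span}(C)$ is orthogonal to $\mathcal E$. So $P_{\mathcal G}$ is injective on both $\mathcal A$ and $\mathcal B$.

For $a\in\mathcal A$ and $b\in\mathcal B$, (3) shows that $a^{\mathrm T}\Pi(\lambda,\log\lambda)$ and $\Pi(\lambda,\log\lambda)b$ vanish at $\lambda=\lambda_0$. Moreover $a^{\mathrm T}Cb=a^{\mathrm T}Lb=0$, so $a^{\mathrm T}\Pi(\lambda,\log\lambda)b=0$ for all $\lambda$.

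Now represent $\Pi=P_{\mathcal G}\Pi P_{\mathcal G}$ as a bilinear form on $\mathcal G$. Use a left basis that begins with a basis of $P_{\mathcal G}\mathcal A$, and a right basis that begins with a basis of $P_{\mathcal G}\mathcal B$. The first $\alpha$ rows and the first $\beta$ columns vanish at $\lambda_0$, and their intersection vanishes identically. We can therefore extract a factor $\lambda-\lambda_0$ from each of these rows, and then from each of these columns. So $\psi_F$ vanishes to order at least $\alpha+\beta$ at $\lambda_0$. Summing over $\lambda_0$ and using Lemma 1 gives $2\dim\mathcal E\leqslant N(r,s)$. ∎

### A3. Proof of Proposition 3

*Step 1: an identity for null vectors.* Suppose that $x<0$ and $\Pi(x,z)b=0$. Define the *lift* of $b$ as $m=(a,b)$, where
$$a=(A-x)^{-1}(B-x)b=b-(A-x)^{-1}Cb .$$
The first line of (3) gives $(A-x)\{(\tilde B-z)b-(\tilde A-z)a\}=0$. Hence
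$$(M-x)m\in\Lambda,\qquad(\tilde M-z)m\in\Lambda. \tag{6}$$
Let $m'$ be the lift of a null vector at $(x',z')$. Since $\Lambda$ is isotropic, both $[(M-x)m,(\tilde M-z')m']$ and $[(\tilde M-z)m,(M-x')m']$ are zero. Subtracting them gives
$$(z-z')\,[(M-x)m,m']=(x-x')\,[(\tilde M-z)m,m']. \tag{7}$$

*Step 2: a minimal polynomial null vector.* Choose $x_0<0$ such that, for all but finitely many $z$, the rank of $\Pi(x_0,z)$ equals the maximum rank of $\Pi$ over $\mathbb R^2$. All but finitely many $x_0$ qualify. Since $F\equiv0$, there is a nonzero $\mathcal G$-valued polynomial $b(z)=\sum_{j=0}^qb_jz^j$ with $\Pi(x_0,z)b(z)\equiv0$. Take $q$ minimal, so that $b_0\ne0$. With $\Pi_0=\Pi(x_0,0)=\tilde AC-(A-x_0)L$, the equation reads
$$\Pi_0b_0=0,\qquad \Pi_0b_j=Cb_{j-1}\quad(1\leqslant j\leqslant q),\qquad Cb_q=0. \tag{8}$$
If $q=0$, then $Cb_0=Lb_0=0$, which is impossible for a nonzero vector of $\mathcal G$. So $q\geqslant1$.

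The vectors $Cb_0,\ldots,Cb_{q-1}$ are independent, by Kronecker's argument. Indeed, suppose that $\sum_{j\leqslant h}\theta_jCb_j=0$ with $h<q$ and $\theta_h\neq0$. Then $b_i^*=\sum_{j\leqslant i}\theta_{h-i+j}b_j$, for $0\leqslant i\leqslant h$, solves (8) with $h$ in place of $q$, and $b_0^*\ne0$. This contradicts minimality.

Let $m(z)=\sum_jm_jz^j$ be the lift of $b(z)$. Then $m_0,\ldots,m_{q-1}$ are independent modulo $\Lambda$, and $m_q\in\Lambda$. Define a linear map from $\mathcal H\oplus\mathcal H$ to polynomials in $\xi$ by
$$\pi(y)=[y,m(\xi)].$$
Let $\mathcal W$ be the span of the independent vectors $w_j=(A-x_0)^{-1}Cb_j$, $j<q$. We have $\pi(v,v)=-\sum_{j<q}(v^{\mathrm T}w_j)\xi^j$. So $\pi$ maps $\Lambda$ onto the polynomials of degree less than $q$, with kernel $\mathcal T=\{(v,v):v\perp\mathcal W\}$. By (6),
$$\pi(My)=x_0\pi(y),\qquad\pi(\tilde My)=\xi\pi(y)\qquad(y\in\Lambda). \tag{9}$$

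*Step 3: two orthogonality relations.* Taking $x=x'=x_0$ in (7) gives the polynomial identity
$$\pi\{(M-x_0)m(z)\}=0. \tag{10}$$
In coordinates, this says that $b_i^{\mathrm T}Sb_j=0$ for all $i,j$, where
$$S=(B-x_0)(A-x_0)^{-1}C=C-C(A-x_0)^{-1}C .$$
The operator $S$ is symmetric and has the same kernel as $C$. It defines a nondegenerate form on the $r$-dimensional space $\mathcal H/\ker C$, in which $b_0,\ldots,b_{q-1}$ span an isotropic subspace of dimension $q$. Therefore $2q\leqslant r$.

Next fix a $z$ at which $\Pi(x_0,z)$ has maximum rank. The rank is constant nearby, so the kernel varies continuously. Hence $b(z)$ is a limit of null vectors at points $(x',z)$ with $x'\neq x_0$ and $x'\to x_0$. Taking $z'=z$ in (7), dividing by $x_0-x'$ and passing to the limit gives $[(\tilde M-z)m(z),m(z)]=0$. This holds for all but finitely many $z$, and so identically. Consequently
$$\pi\{(\tilde M-z)m(z)\}=(\xi-z)\,c(\xi,z) \tag{11}$$
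for a polynomial $c$. Since $(\tilde M-z)m(z)\in\Lambda$, the degree of $c$ in its first argument is at most $q-2$; in particular $c=0$ if $q=1$. Interchanging $z$ and $\xi$ in (11) and subtracting gives
$$[m(z),m(\xi)]=c(\xi,z)+c(z,\xi). \tag{12}$$

*Step 4: the rotation.* Choose a $\Lambda$-valued polynomial $\ell(z)$ with $\pi\{\ell(z)\}=c(\xi,z)$. Put $n(z)=m(z)-\ell(z)=\sum_jn_jz^j$. By (12),
$$[n(z),n(\xi)]=0,\qquad \pi\{n(z)\}=c(z,\xi). \tag{13}$$
Each $n_j$ is also orthogonal to $\mathcal T$ for the form. So $\Lambda'=\mathcal T+\mathrm{span}\{n_j\}$ is isotropic.

The orthogonal complement of $\mathcal T$ for the form is $\mathcal T\oplus(\mathcal W\oplus\mathcal W)$. Hence $\Lambda'$ is the direct sum of $\mathcal T$ and an isotropic subspace of $\mathcal W\oplus\mathcal W$. That subspace has dimension at least $q$, because $n_0,\ldots,n_{q-1}$ are independent modulo $\Lambda$. By Lemma 2(ii), $\Lambda'=\Lambda_R$ for an orthogonal $R$ that is the identity on $\mathcal W^\perp$. Thus $\mathrm{rank}(R-I)\leqslant q\leqslant\lfloor r/2\rfloor$.

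*Step 5: the new ranks.* Put
$$\mathcal T_1=\ker\pi\cap(\Lambda+M\Lambda),\qquad \mathcal T_2=\ker\pi\cap(\Lambda+\tilde M\Lambda).$$
Modulo $\mathcal T$, the spaces $\Lambda+M\Lambda$ and $\Lambda+\tilde M\Lambda$ have dimensions $q+r$ and $q+s$. By (9), their images under $\pi$ have dimensions $q$ and $q+1$. Hence
$$\dim(\mathcal T_1/\mathcal T)=r,\qquad\dim(\mathcal T_2/\mathcal T)=s-1 .$$
By (6) and (9)–(11),
$$M\mathcal T\subseteq\mathcal T_1,\quad (M-x_0)n(z)\in\mathcal T_1,\quad \tilde M\mathcal T\subseteq\mathcal T_2,\quad(\tilde M-z)n(z)\in\mathcal T_2 .$$
Therefore $M\Lambda'\subseteq\Lambda'+\mathcal T_1$ and $\tilde M\Lambda'\subseteq\Lambda'+\mathcal T_2$. By Lemma 2(i), the first inclusion gives $\mathrm{rank}(A-RBR^{\mathrm T})\leqslant r$.

For the second, we show that $n_{q-1}\in\mathcal T_2$. The coefficient of $z^q$ in (6) gives $\tilde Mm_q-m_{q-1}\in\Lambda$. Since $m_q\in\Lambda$, it follows that $n_{q-1}\in\Lambda+\tilde M\Lambda$. By (13), $\pi(n_{q-1})$ is the coefficient of $z^{q-1}$ in $c(z,\xi)$, which is zero. So $n_{q-1}$ lies in $\mathcal T_2\cap\Lambda'$, and it does not lie in $\mathcal T$. Hence $\dim\{(\Lambda'+\mathcal T_2)/\Lambda'\}\leqslant s-2$, and Lemma 2(i) completes the proof. ∎

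### A4. Proof of Theorem 1

Let $K=2$. The bounds are nondecreasing in $r$ and $s$, so we may take these to be the exact ranks. Apply Proposition 3 until the discriminant is nonzero, say $j$ times. Then $j\leqslant\lfloor s/2\rfloor$, and the product $R$ of the rotations satisfies
$$t=\mathrm{rank}(R-I)\leqslant j\lfloor r/2\rfloor\leqslant\tau(r,s).$$
The pair $(A,RBR^{\mathrm T})$ has ranks at most $r$ and $s-2j$. By Proposition 2, it satisfies (1) with
$$2u\leqslant N(r,s-2j)=N(r,s)-2j(r+1).$$
Hence $u+2t\leqslant N(r,s)/2-j$, and (2) and (5) hold with $R_2=R^{\mathrm T}$.

For general $K$, apply this to each pair $(\Delta_1,\Delta_k)$. We obtain rotations $R_k$ and $\Delta_1$-invariant subspaces $\mathcal S_k\supseteq\mathrm{span}(\Delta_1-R_k^{\mathrm T}\Delta_kR_k)$, with $\dim\mathcal S_k+2t_k\leqslant\nu(r_k,s_k)$. Take $\mathrm{span}(\Gamma)=\sum_k\mathcal S_k$. ∎

### A5. Proof of Theorem 2

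**Part (a).** Fix $r,s\geqslant1$ and an open interval $J\subset(0,\infty)$, and put $u=\nu(r,s)$. We construct a $u\times u$ pair that satisfies (4) and has disjoint spectra in $J$.

This suffices for general $K$. Construct pairs $(A_k,B_k)$ in disjoint intervals, let $\Delta_1=\bigoplus_{k\geqslant2}A_k$, and obtain $\Delta_k$ by replacing the block $A_k$ with $B_k$. No eigenvalue is common to all groups, so Proposition 1 forces the subspace dimension to be $p$.

*Step 1: a curve tangent to the graph of the logarithm at $u$ smooth points.* Let $e(\lambda)$ be the functional $G\mapsto\psi_G(\lambda)$ on $\mathcal F_{r,s}$. Let $\lambda_1,\ldots,\lambda_u\in J$ be distinct. Since $2u+1\leqslant\dim\mathcal F_{r,s}$, Lemma 1 shows that the $2u$ functionals $e(\lambda_j),e'(\lambda_j)$, together with any one $e''(\lambda_k)$, are independent.

Put $\phi_i(G)=\partial_zG(\lambda_i,\log\lambda_i)$. We claim that, for each $i$, the functional $\phi_i$ lies outside the span of those $2u$ functionals for an open dense set of tuples. Openness is clear. If density failed, then on some open set
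$$\phi_i=\sum_j\{\alpha_je(\lambda_j)+\beta_je'(\lambda_j)\}$$
with smooth coefficients. Differentiate with respect to $\lambda_k$, for $k\ne i$. The coefficient of $e''(\lambda_k)$ gives $\beta_k\equiv0$, and then that of $e'(\lambda_k)$ gives $\alpha_k\equiv0$. So $\phi_i=\alpha_ie(\lambda_i)+\beta_ie'(\lambda_i)$. Evaluating at $G=1$ and $G=x$ gives $\alpha_i=\beta_i=0$, which contradicts $\phi_i(z)=1$.

We can therefore choose a tuple and a polynomial $G_0\in\mathcal F_{r,s}$ such that, for all $i$,
$$\psi_{G_0}(\lambda_i)=\psi_{G_0}'(\lambda_i)=0,\qquad\psi_{G_0}''(\lambda_i)\ne0,\qquad\phi_i(G_0)\neq0 .$$

*Step 2: splitting the tangencies.* Choose small closed boxes $I_i\times I_i'$ around the points $(\lambda_i,\log\lambda_i)$, with disjoint $I_i\subset J$ and $\log I_i\subset I_i'$, such that:

- $\partial_zG_0\ne0$ on the box;
- $G_0$ has opposite strict signs on its top and bottom sides;
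- $\psi_{G_0}$ has the sign of $\psi_{G_0}''(\lambda_i)$ at both ends of $I_i$.

Choose $G_1\in\mathcal F_{r,s}$ with $\psi_{G_1}(\lambda_i)=-\psi_{G_0}''(\lambda_i)$ for all $i$. For small $\varepsilon>0$, every $G$ near $G_0+\varepsilon G_1$ has two properties. Its zero set in each box is a single arc, and $\psi_G$ has two distinct zeros in each $I_i$.

By Bertini's theorem, we may choose such a $G$ that defines a smooth irreducible complex curve $\mathcal X\subset\mathbb P^1\times\mathbb P^1$. The functions $x$ and $z$ have degrees $r$ and $s$ on $\mathcal X$. We have found $2u$ real points $\zeta_1,\ldots,\zeta_{2u}$ of $\mathcal X$, with distinct $x$-coordinates in $J$, at which $z=\log x$. Each component of $\mathcal X(\mathbb R)$ contains an even number of them. Let $E$ be the divisor $\sum_i\zeta_i$.

*Step 3: the matrices.* We use two facts about a smooth projective, geometrically irreducible real curve that has a real point (Gross and Harris, 1981, Sections 2–4). The divisor of a real meromorphic differential has even degree on each real component. A real divisor with even degree on each real component is linearly equivalent, over $\mathbb R$, to twice a real divisor.

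Apply the second fact to the sum of $E$ and a real canonical divisor. We obtain a real divisor $H$ and a real differential $\omega$ with
$$\mathrm{div}\,\omega=2H-E .$$
After multiplying $\omega$ by the square of a real function, we may assume that the support of $H$ avoids $E$. Then $\omega$ has a simple pole at each $\zeta_i$, with real residue $\mu_i\neq0$.

Let $\mathcal L(H)$ be the space of real rational functions $h$ with $\mathrm{div}\,h\geqslant-H$. For $h,h'\in\mathcal L(H)$, the differential $hh'\omega$ has no poles outside $E$. The residue theorem gives
$$\sum_i\mu_ih(\zeta_i)h'(\zeta_i)=0 .$$
So the image $\mathcal V\subset\mathbb R^{2u}$ of the map $h\mapsto\{|\mu_i|^{1/2}h(\zeta_i)\}_i$ is isotropic for the form $\sum_i\mathrm{sign}(\mu_i)v_i^2$. The kernel of this map is $\mathcal L(H-E)$, and $H-E=\mathrm{div}\,\omega-H$. If $\mathcal X$ has genus $g$, then $\deg H=g-1+u$, and the Riemann–Roch theorem gives
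$$\dim\mathcal V=\dim\mathcal L(H)-\dim\mathcal L(H-E)=u .$$

It follows that exactly $u$ of the $\mu_i$ are positive. List these first. By Lemma 2(ii), $\mathcal V=\Lambda_O$ for an orthogonal $u\times u$ matrix $O$. Let $A$ and $B$ be the diagonal matrices of the values $x(\zeta_i)$ with $\mu_i>0$ and with $\mu_i<0$, respectively. Then $M$ and $\tilde M$ multiply the $i$th coordinate by $x(\zeta_i)$ and $z(\zeta_i)$.

Let $(x)_\infty$ be the polar divisor of $x$, which has degree $r$. Multiplication by $x$ maps $\mathcal L\{H-(x)_\infty\}$ into $\mathcal L(H)$, and the former space has codimension at most $r$ in the latter. Hence $\dim\{(\mathcal V+M\mathcal V)/\mathcal V\}\leqslant r$. In the same way, $\dim\{(\mathcal V+\tilde M\mathcal V)/\mathcal V\}\leqslant s$. By Lemma 2(i), the pair $(A,OBO^{\mathrm T})$ satisfies (4). Its spectra are disjoint.

**Part (b).** Write $\tau=\tau(r,s)$. Let $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ have distinct positive entries, let $\mathbf 1$ be the vector of ones, and put
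$$\mathcal V=\mathrm{span}\{A^i\tilde A^j\mathbf 1:\ 0\leqslant i<\lfloor s/2\rfloor,\ 0\leqslant j<\lfloor r/2\rfloor\}.$$
By Lemma 1, a nontrivial combination of these $\tau$ vectors has at most $\tau-1$ zero coordinates. So $\dim\mathcal V=\tau$, and any $\tau$ columns of $P_{\mathcal V}$ are independent.

Let $U=I-2P_{\mathcal V}$, $\Delta_1=A$ and $\Delta_2=UAU$. Then
$$\Delta_1-\Delta_2=2(Q_{\mathcal V}AP_{\mathcal V}+P_{\mathcal V}AQ_{\mathcal V}),$$
and $Q_{\mathcal V}AP_{\mathcal V}$ has rank at most $\lfloor r/2\rfloor$. Similarly, $Q_{\mathcal V}\tilde AP_{\mathcal V}$ has rank at most $\lfloor s/2\rfloor$. Hence (4) holds.

In any representation (2), $\mathrm{span}(\Gamma_0)$ is $A$-invariant, so it is spanned by $p-u$ coordinate vectors $e_l$. For each of them, $R_2e_l$ is a unit eigenvector of $\Delta_2$ with eigenvalue $\lambda_l$. So $R_2e_l=\pm Ue_l$, and $(R_2-I)e_l$ equals $-2P_{\mathcal V}e_l$ or $-2Q_{\mathcal V}e_l$ accordingly. If $t<\tau$, the first case occurs fewer than $\tau$ times. The second occurs at most $t+\tau$ times, because $\ker Q_{\mathcal V}$ has dimension $\tau$. Therefore $p-u<3\tau$. ∎

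### A6. Proofs of Theorem 3 and Corollary 2

Suppose that Theorem 3 fails. Then there are pairs $(A_n,B_n)$ of sizes $p_n$, with spectra in $[\kappa^{-1},\kappa]$ and $T(A_n,B_n)\to0$, whose distance from $\mathcal M_{r,s}$ exceeds $\epsilon$.

Let $\mathcal H$ be the ultraproduct of the Euclidean spaces $\mathbb R^{p_n}$ along a free ultrafilter. All limits below are taken along that ultrafilter. A bounded sequence of matrices defines an operator on $\mathcal H$ whose norm is the limit of their norms. Let $A$ and $B$ be the operators defined by $(A_n)$ and $(B_n)$. Uniform polynomial approximation on $[\kappa^{-1},\kappa]$ shows that $(\log A_n)$ defines $\log A$, and likewise for $B$. Since $A_n-B_n$ is a sum of $r$ bounded matrices of rank at most one and a term tending to zero, $\mathrm{rank}(A-B)\leqslant r$. Similarly, $\mathrm{rank}(\log A-\log B)\leqslant s$.

Section A4 now gives an orthogonal $R$ with $\mathrm{rank}(R-I)=t$, and a subspace $\mathcal S$ of dimension $u$, such that (5) holds and
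$$Q_{\mathcal S}AP_{\mathcal S}=0,\qquad(A-RBR^{\mathrm T})Q_{\mathcal S}=0 .$$
Write $R$ as a product of at most $t$ reflections, and represent their normal vectors by sequences of unit vectors. This gives orthogonal matrices $R_n$ that define $R$, with $\mathrm{rank}(R_n-I)\leqslant t$. Represent an orthonormal basis of $\mathcal S$ by sequences and orthonormalize them. For $n$ in a set belonging to the ultrafilter, this gives projections $P_n=I-Q_n$ of rank $u$ that define $P_{\mathcal S}$.

With $B_n^*=R_nB_nR_n^{\mathrm T}$, we have $\|Q_nA_nP_n\|\to0$ and $\|(A_n-B_n^*)Q_n\|\to0$. The pair
$$P_nA_nP_n+Q_nA_nQ_n,\qquad R_n^{\mathrm T}(P_nB_n^*P_n+Q_nA_nQ_n)R_n$$
belongs to $\mathcal M_{r,s}$, and its distance from $(A_n,B_n)$ tends to zero. This is a contradiction. ∎

For Corollary 2, the Gaussian singular value bounds of Davidson and Szarek (2001, Theorem II.13) give $\|\overline D_k-\Delta_k\|=O_P(\rho)$. The formula
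$$\log A-\log B=\int_0^\infty(B+y)^{-1}(A-B)(A+y)^{-1}\,\mathrm dy$$
gives $\|\log A-\log B\|\leqslant2\kappa\|A-B\|$ when all eigenvalues are at least $1/(2\kappa)$. By Weyl's inequality, $T(\overline D_1,\overline D_2)=T(\Delta_1,\Delta_2)+O_P(\rho)$. The population value is zero under (4). By Theorem 3, it exceeds a fixed $\delta$ when the distance exceeds $\epsilon$. ∎

### A7. Proof of Theorem 4

Suppose first that $\gamma$ is not of the stated form. Then the exponents $i+j\gamma$, for $0\leqslant i\leqslant s$ and $0\leqslant j\leqslant r$, are distinct. The result quoted in the proof of Lemma 1 shows that the lemma holds for $\psi_G(\lambda)=G(\lambda,\lambda^\gamma)$ on every $\mathcal F_{r',s'}$ with $r'\leqslant r$ and $s'\leqslant s$. The proofs of Theorems 1–3 use only these cases of the lemma and the analyticity of the logarithm on $(0,\infty)$. They therefore apply with $\tilde A=A^\gamma$ and $\tilde B=B^\gamma$.

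Now let $\gamma=a/b$ with $|a|\leqslant s$ and $1\leqslant b\leqslant r$. Let $S_1$ be diagonal with distinct positive entries, and put $S_2=S_1+\mathbf 1\mathbf 1^{\mathrm T}$. The eigenvalues of $S_1$ and $S_2$ strictly interlace, so the matrices $\Delta_k=S_k^b$ have no common eigenvalue. Both $S_1-S_2$ and $S_1^{-1}-S_2^{-1}$ have rank one, and telescoping gives $\mathrm{rank}(S_1^j-S_2^j)\leqslant|j|$ for every integer $j$. Taking $j=b$ and $j=a$ gives (4). ∎
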